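# Learning to Denoise a Manifold from One Clean Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** A denoiser for signals on a $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$ can be assembled from landmarks and tangent spaces. At high noise these are hard to learn, because distances between noisy samples no longer identify neighbors. We show how to grow them from a single clean sample, under unknown, signal-dependent subgaussian noise. For a class of connected manifolds that includes all manifolds of normalized signals, our polynomial-time method attains risk $(1+\varepsilon)d\sigma^2$. Its noise threshold is independent of $D$, and its sample size is linear in $D$ and in the volume, which is minimax optimal for fixed $d$. For arbitrary connected manifolds, we determine the worst-case exponent of $D$ in the statistical query complexity up to a constant factor. It is $1+\log\mathcal V/\log(\tau/\sigma)$, where $\tau$ is the reach and $\mathcal V$ is the *vista number*, introduced by Wang et al. to count tunnels at test time. Finally, we exhibit curves that are learned in polynomial time with the clean sample but have superpolynomial statistical query complexity without it. The same hardness returns if connectedness is dropped.

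## 1 Introduction

*Denoisers* carry the prior knowledge in modern methods for signal reconstruction and generation. In scientific applications they must often be learned from data that are themselves noisy. The noise may be colored, its law may depend on the signal, and its energy may far exceed that of the signal.

Wang et al. (2025) study this task for signals on a manifold $\mathcal M$ of reach $\tau$. Their denoiser traverses a graph of landmarks and tangent spaces, using *tunnels* to leave spurious minimizers. Their analysis assumes that an accurate graph is given and that $\sigma\sqrt D\lesssim\tau$. They leave open the accuracy of a graph grown from noisy data.

We ask when accurate landmarks and tangent spaces can be learned efficiently, with no restriction on $\sigma\sqrt D$. Our main idea is to *learn the metric that defines a neighborhood*. At a point near $\mathcal M$, we seek the window of bounded trace that accepts the fewest samples. Such a window cannot reject the true neighbors, so it is forced to reject the other samples. PCA inside the window then supplies new points near $\mathcal M$, and the process repeats. It needs only one point to start.

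Let $K$ be the number of flat patches needed to describe $\mathcal M$. We prove three results.

1. **Optimal learning from one clean sample.** For fixed $d$, $O(K(D+\log K))$ noisy samples and polynomial time give risk $(1+\varepsilon)d\sigma^2$. The noise may be as large as a geometric quantity $\gamma$, the *clearance*, up to logarithmic factors. For unit-norm signals, $\gamma\ge\tau^2/2$.
2. **The vista number governs learning.** With no assumption on the clearance, the same risk is attained in time $K^{O(1)}D^{O(1+\log\mathcal V/\log(\tau/\sigma))}$. This exponent is optimal for statistical queries.
3. **All three hypotheses are needed.** If the clean sample, connectedness or the clearance condition is removed from the first result, the statistical query complexity can be $D^{\Omega(\log D/\log\log D)}$, even when $K=D^{1+o(1)}$.

## 2 Relationship to the Literature

Provable manifold estimators usually select neighbors by Euclidean distance. Yao et al. (2023) work at small noise. Shen et al. (2025) prove that local averaging produces accurate landmarks when $\sigma\sqrt D\lesssim\tau$. Fefferman et al. (2019) use PCA to replace $D$ in such a condition by a quantity polynomial in the volume. Fefferman et al. (2023) allow large noise on manifolds with an exposedness property, using a number of samples exponential in the squared ratio of noise to accuracy. Fefferman et al. (2026) project onto an estimated convex hull by searching a net of directions, with a squared error bound of order $\sigma$. All of these results concern isotropic Gaussian noise. To our knowledge, none attains risk $O(d\sigma^2)$ from $O(KD)$ samples at a dimension-free noise level.

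Our outer growth loop is the *Manifold Propagation* scheme of Aamari and Knop (2020). They analyze distributions supported on the manifold, and can find a seed cheaply within a bounding ball. Our contributions are a local step that survives high noise and a proof that the seed then changes the complexity. Seeds play an analogous role in spatial coupling (Kudekar et al., 2011), and Charikar et al. (2017) use a few trusted samples in robust learning.

The local step draws on robust estimation, in particular on resilience (Steinhardt et al., 2018) and on Ky Fan norms (Cherapanamjeri et al., 2020). Its higher-degree version follows sum-of-squares clustering (Hopkins and Li, 2018; Kothari et al., 2018) and uses the certifiability theorem of Diakonikolas et al. (2025).

Our lower bound uses the hidden-direction method of Diakonikolas et al. (2017). The closest construction is that of Diakonikolas et al. (2023), who reweight random points in a hidden subspace to obtain hard mixtures with unknown covariance. We need a connected curve of constant reach, and therefore match moments along a continuum of cross-sections. Separated mixtures with *known isotropic* noise admit polynomial-time algorithms (Liu and Li, 2022), and we claim no hardness in that model.

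## 3 Problem Formulation

Let $\mathcal M\subset\mathbb R^D$ be a smooth, compact, connected submanifold without boundary, of dimension $d\ge1$ and reach at least $\tau$. Write $T_y$ for its tangent space at $y$, and $P_T$ for orthogonal projection onto $T$.

We observe independent samples $x_i=y_i+z_i$, $i=1,\dots,n$. The signal $y$ has a density in $[1/\beta,\beta]$ with respect to normalized volume on $\mathcal M$. Of the noise we assume only that

$$\mathbb E\big[e^{\langle v,z\rangle}\mid y\big]\le e^{\sigma^2\|v\|^2/2}\qquad\text{for all }v\in\mathbb R^D,\ y\in\mathcal M. \tag{1}$$

The learner knows the scalar parameters of the problem. It also receives one *seed*, a point on or near $\mathcal M$. For a scale $\rho>0$, put

$$K=\frac{\operatorname{vol}(\mathcal M)}{\omega_d\rho^d},\qquad L=\max\{1,\log K\},$$

where $\omega_d$ is the volume of the unit $d$-ball. We want a denoiser $f$ with three properties.

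**[G1] Oracle Accuracy.** Its risk $\mathbb E\|f(x)-y\|^2$ is close to $\mathbb E\|P_{T_y}z\|^2\le d\sigma^2$, the risk of projecting onto the true tangent plane at $y$.

**[G2] Dimension-Free Noise Tolerance.** The admissible $\sigma$ does not shrink with $D$.

**[G3] Efficient Learning.** Training takes polynomial time and about $D$ samples per patch.

We also use the statistical query (SQ) model. A learner of *SQ complexity* $q$ asks for the expectations of at most $q$ functions $\varphi(x)\in[-1,1]$, and each answer may err by $1/q$. Such a learner can be simulated with $\operatorname{poly}(q)$ samples.

## 4 Denoising and Localization

To fit a plane near a point $p$, we must select the samples whose *clean* signals are near $p$. The statistic $\|x-p\|^2$ is unsuitable, since under (1) its noise term can vary by order $\sigma^2D$. A quadratic form of trace $O(d)$ picks up only $O(d\sigma^2)$ of noise. Two difficulties remain.

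**Challenge I: Distant Sheets.** The natural quadratic form $\|P_{T_p}(x-p)\|^2$ also accepts every distant part of $\mathcal M$ that meets the normal space at $p$. These are the parts that require tunnels at test time. During training, they can outnumber the true neighbors by a large factor. We exclude them by allowing one extra unit of trace and optimizing the form.

**Challenge II: Accumulating Error.** Each new center is computed from an earlier one. We show that a center with relative error $\theta$ produces a plane with relative error of order $\theta^2$, so errors do not grow along a chain of patches.

## 5 Learning to Grow $\mathcal M$

Define the error scale

$$\mathcal E=\frac{\rho^2}{\tau}+\frac{\sigma^2L}{\rho}+\sigma\sqrt{\frac{K(D+L)}{n}},\qquad \theta^2=\mathcal E/\rho. \tag{2}$$

In the SQ model, omit the last term of $\mathcal E$. In this section we rescale so that $\rho=1$. The symbol $\mathsf E$ denotes the sample average, or the true expectation in the SQ model.

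**Definition 5.1 (Gauges and Windows).** A *gauge* is a function $G(\xi)=\xi^\top A\xi+Q(\xi)$ with

$$0\preceq A\preceq\mathrm{Id},\qquad \operatorname{tr}A\le d+1,\qquad Q\in\mathcal Q_t .$$

Here $\mathcal Q_1=\{0\}$. For $t\ge2$, the class $\mathcal Q_t$ consists of the polynomials $\tau^{-t}\mathcal L(\langle v,\xi\rangle^{2t})$. The functional $\mathcal L$ is linear on forms of degree $2t$ in $v$, is nonnegative on squares, and satisfies $\mathcal L(\|v\|^{2t})\le1$. The *window* of $G$ at $p$ is

$$w=\chi\cdot(1-G(\xi))_+,\qquad \xi=x-p,\qquad \chi=\mathbf 1\{\|\xi\|\le4\sqrt D\}.$$

Set $\delta=\theta^2/(3K)$ and $\bar G=2(16D)^t$.

> **Algorithm 1: `GrowFromSeed`**
>
> Start a list with the seed $p_1$. Process each listed point $p_i$ in turn.
>
> **Phase I (window).** Start from $G=0$. With $w$ the window of $G$ at $p_i$, find a gauge $G'$ maximizing $\mathsf E[wG']$. If $\mathsf E[w(G'-G)]>2\delta$, replace $G$ by $G+(\delta/\bar G^2)(G'-G)$ and repeat.
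>
> **Phase II (plane).** Let $\widehat T_i$ be the top $d$-dimensional eigenspace of the $w$-weighted covariance of $x$. Let $H_i$ be the affine plane parallel to $\widehat T_i$ through the $w$-weighted mean. Set $q_i=P_{H_i}p_i$.
>
> **Phase III (growth).** Take a $\frac18$-net, with $e^{O(d)}$ points, of the unit ball of $H_i$ about $q_i$. One at a time, append each net point whose distance from the current list exceeds $\frac12$.
>
> **Output:** $f(x)=P_{H_i}x$, where $p_i$ is the listed point nearest to $x$.

Phase I is the method of Frank and Wolfe (1956), applied to the acceptance mass $\frac12\mathsf E w^2$. For $t=1$, the maximizing matrix is the projector onto the top $d+1$ eigenvectors of $\mathsf E[w\xi\xi^\top]$. For $t\ge2$, each step also solves a semidefinite program of size $D^{O(t)}$.

## 6 Theoretical Analysis

**Complexity of Excluding Distant Sheets.** Define the *clearance* $\gamma$ by

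$$\gamma^2=\inf_{o\in\mathcal M}\ \inf_\nu\ \Big\|\int(y-o)(y-o)^\top d\nu(y)\Big\|,$$

where $\nu$ ranges over probability measures on $\{y\in\mathcal M:\|y-o\|\ge\tau\}$. Unmarked matrix norms are operator norms.

The *vista number* $\mathcal V$ is the maximum over $o\in\mathcal M$ of the number of geodesic balls of radius $\tau/4$ needed to cover $\{y\in\mathcal M:\|P_{T_o}(y-o)\|\le\tau/2\}$. This is the stable vista number of Wang et al. (2025), with dilation $\tau/2$. Lemma F.2 shows that

$$\gamma\ge\max\Big\{\frac{\tau}{\sqrt D},\ \frac{\tau}{2\sqrt{d+\mathcal V}}\Big\}\ \text{ always},\qquad \gamma\ge\frac{\tau^2}{2R}\ \text{ if }\mathcal M\text{ is }R\text{-exposed}. \tag{3}$$

Following Fefferman et al. (2023), *$R$-exposed* means that each point of $\mathcal M$ lies on the boundary of a ball of radius $R$ containing $\mathcal M$. Every manifold of signals of norm $R$ has this property.

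**Main Results.** Let $\Lambda=(2d\beta)^{C_0}$, where $C_0$ is a sufficiently large absolute constant.

**Theorem 6.1.** *Make the following assumptions.*

- ***Geometry:*** $\rho\le\gamma/(2\sqrt d)$.
- ***Noise and data:*** $\mathcal E\le\rho/\Lambda$ *and* $n\ge\Lambda K(D+L)$.
- ***Seed:*** $\operatorname{dist}(p_1,\mathcal M)\le\sqrt{\rho\mathcal E}$.

*With probability at least $1-3/K$, Algorithm 1 with $t=1$ uses $\operatorname{poly}(n)$ arithmetic operations and produces at most $2\cdot8^dK$ landmarks $q_i$. These lie within $\Lambda\mathcal E$ of $\mathcal M$ and cover it at radius $2\rho$. Whenever $y\in\mathcal M$ and $\|y-q_i\|\le2\rho$, we have $\|P_{\widehat T_i}-P_{T_y}\|\le\Lambda\mathcal E/\rho$. For every $y\in\mathcal M$ and fresh noise $z$ satisfying (1),*

$$\big(\mathbb E\|f(y+z)-y\|^2\big)^{1/2}\le\big(\mathbb E\|P_{T_y}z\|^2\big)^{1/2}+\Lambda\mathcal E. \tag{4}$$

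*The same guarantees hold in the SQ model, with SQ complexity and running time $\operatorname{poly}(K,D)$.*

**Theorem 6.2.** *In the SQ model, assume only that $\mathcal E\le\rho/\Lambda$ and $\operatorname{dist}(p_1,\mathcal M)\le\sqrt{\rho\mathcal E}$. Algorithm 1 with*

$$t=2+\Big\lceil\frac{2\log(d+\mathcal V)}{\log(\tau/\rho)}\Big\rceil$$

*has the accuracy guarantees of Theorem 6.1. Its SQ complexity and running time are $K^{O(1)}D^{O(t)}$.*

**Corollary 6.3.** *Let $0<\varepsilon<1$ and $\rho_0=\sqrt{\varepsilon\sigma\tau/\Lambda}$. Given one clean sample, the last term of (4) is at most $3\varepsilon\sigma$ in each of the following cases.*

1. *In Theorem 6.1, take $\rho=\min\{\rho_0,\gamma/(2\sqrt d)\}$, and assume $\sigma L\le\varepsilon\rho/\Lambda$ and $n\ge\Lambda^2\varepsilon^{-2}K(D+L)$.*
2. *In Theorem 6.2, take $\rho=\rho_0$, and assume $\sigma L^2\le(\varepsilon/\Lambda)^3\tau$. Then $t=O(1+\log\mathcal V/\log(\tau/\sigma))$.*

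The next two results are lower bounds.

**Theorem 6.4.** *There are absolute constants $c,C>0$ with the following property. Let $k\ge C$, $1\le t\le k^{1/5}$ and $D\ge k^8+2$ be integers, and let $\sigma^2=2/k$. There are three families of instances with $d=1$, $\tau=c$, $\beta\le C$, and length and vista number at most $Ck^{10t}$. Their noise is conditionally Gaussian, with covariance between $\frac12\sigma^2\mathrm{Id}$ and $\sigma^2\mathrm{Id}$.*

- **(a) No seed.** *$\mathcal M$ is connected and $\gamma\ge c$, but no seed is given.*
- **(b) Small clearance.** *$\mathcal M$ is connected and an exact seed is given with its tangent line, but only $\gamma\ge c\sigma$ is guaranteed.*
- **(c) Disconnected.** *$\gamma\ge c$ and an exact seed is given, but $\mathcal M$ has two components.*

*For each family and each randomized learner of SQ complexity at most $D^{t/40}/100$, there are an instance and a valid oracle on which the learner's risk is at least $1/32$ with probability at least $0.9$. In (a) and (b), the noise is independent of the signal.*

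**Proposition 6.5.** *For each $d$ there is $c_d>0$ with the following property. Let $D\ge1/c_d$, $\sigma\le c_d\tau$ and $R\ge4\tau$. There is a family of connected manifolds with reach at least $\tau$, clearance at least $c_d\tau$, $\beta\le2$, a common volume of order $R^d$, and a common seed. Under isotropic Gaussian noise, every learner using $n\le c_dD\operatorname{vol}(\mathcal M)/(\sigma\tau)^{d/2}$ samples has expected risk at least $2d\sigma^2$ on some member.*

**Interpretation.** Fix $d,\beta,\varepsilon$. Corollary 6.3(1) gives oracle accuracy when $\sigma\lesssim\min\{\gamma/L,\tau/L^2\}$. For normalized signals, such as the gravitational waveforms of Wang et al., this condition does not involve $D$. If also $\gamma\gtrsim\sqrt{\sigma\tau}$ and $L\le D$, the sample size is

$$n\asymp D\,\frac{\operatorname{vol}(\mathcal M)}{(\sigma\tau)^{d/2}} .$$

By Proposition 6.5, this is minimax optimal even for isotropic noise and unlimited computation. The seed may have error $\sigma\sqrt L$, so the average of $O(D)$ independent noisy views of one signal will do.

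For accuracy equal to a small constant times $\tau$, Theorem 6.1 needs only $\sigma\sqrt L\lesssim\min\{\gamma,\tau\}$. Family (b) is already hard with $\sigma=O(\gamma)$. The clearance is therefore the worst-case noise threshold for polynomial SQ complexity, up to the factor $\sqrt L$.

The hard instances have $L=O(t\log k)$, so $\sigma L^2\to0$ as $k\to\infty$. Corollary 6.3(2) thus applies to family (b). There $\log\mathcal V/\log(\tau/\sigma)=O(t)$, so its exponent cannot be improved by more than a constant factor.

Finally, take family (a) with $t=\lfloor k^{1/5}\rfloor$ and $D=k^{10t}$. With one clean sample, it is learned in polynomial time from $D^2\operatorname{polylog}D$ noisy samples, and also with polynomial SQ complexity. Without that sample, its SQ complexity is $D^{\Omega(\log D/\log\log D)}$.

## 7 Conclusions

One clean sample lets a learner exploit the connectedness of a manifold, and this can give a superpolynomial advantage in the SQ model. The remaining obstacle is the set of distant sheets meeting a normal space. Thus the geometry that creates spurious minimizers at test time also sets the cost of training.

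Our results concern training. They do not analyze the single-pass rule of Wang et al., and the denoiser as stated scans its landmarks. The computational lower bounds are for statistical queries and use anisotropic noise. We have not optimized the polynomial factors or run experiments. It remains open whether the clean sample is needed to reach $O(KD)$ samples in polynomial time under isotropic noise.

# Appendix

## A Main Claims

For the upper bounds we take $\rho=1$. In the estimates of Appendices A–D and Lemma F.3, $X\lesssim Y$ and $X=O(Y)$ mean $|X|\le(2d\beta)^CY$, with $C$ absolute and independent of $C_0$. Constants in exponents are absolute. We choose $C_0$ last. Since $\theta\le\Lambda^{-1/2}$, every $O(\theta)$ term can then be made smaller than any required inverse power of $2d\beta$.

By (2) and Fact F.1,

$$\theta^2\ge\max\{1/\tau,\sigma^2L\},\quad \tau\ge\Lambda,\quad K\ge(\tau/8)^d\ge100^d,\quad \theta^2\ge\frac1{8K},\quad e^{-1/(2\sigma^2)}\le K^{-\Lambda/2}. \tag{5}$$

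The same fact shows that $\mathcal M\cap B(o,r)$ has volume between $\frac12\omega_dr^d$ and $2\omega_dr^d$ for $o\in\mathcal M$ and $r\le10$. Hence, for $s\le1$,

$$\text{an }s\text{-separated subset of }\mathcal M\text{ has at most }2(2/s)^dK\text{ points}. \tag{6}$$

In particular $\mathcal V\le K^2$, and connectedness gives $\operatorname{diam}\mathcal M\le2K^2$. There is also a $\tau^{-1}$-net $\mathcal O\subset\mathcal M$ with $|\mathcal O|\le K^3$.

Put $a=1/(4d)$. For $o\in\mathcal O$, write

$$T=T_o,\quad N=T^\perp,\quad u=P_T(y-o),\quad \psi=(1,u)\in\mathbb R\oplus T,\quad I^\pm=\{\|y-o\|\le1\pm2a\}.$$

The events $I^\pm$ concern the clean signal.

**Definition A.1.** A law $\mathsf P$ of pairs $(y,z)\in\mathcal M\times\mathbb R^D$ is *regular* if the following hold for every $o\in\mathcal O$.

- **(R1)** $\|\mathsf E[hzz^\top]\|\lesssim\theta^2(\mathsf Eh+1/K)$ for every function $h(y,z)\in[0,1]$.
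- **(R2)** $\mathsf P(I^+)\lesssim1/K$, and the least eigenvalue of $\mathsf E[\mathbf 1_{I^-}\psi\psi^\top]$ on $\mathbb R\oplus T$ is $\gtrsim1/K$.
- **(R3)** $\|\mathsf E[\mathbf 1_{I^+}(1-u^\top A_0u)_+\,z\psi^\top]\|\lesssim\theta^2/K$ for every $0\preceq A_0\preceq\mathrm{Id}$ on $T$.

Conditions (R1) and (R2) imply

$$\|\mathsf E[\mathbf 1_{I^+}zz^\top]\|\lesssim\theta^2/K. \tag{7}$$

The next three propositions hold in each of two settings. In the *quadratic setting*, $t=1$, $\gamma^2\ge4d$, and $\mathsf P$ is any regular law. In the *polynomial setting*, $t$ is as in Theorem 6.2 and $\mathsf P$ is the true law.

Let $p$ be any point within $\theta$ of $\mathcal M$, and choose $o\in\mathcal O$ with $\|p-o\|\le2\theta$.

**Proposition A.2.** *Phase I at $p$ stops within $\bar G^2/\delta^2$ updates. Its final window satisfies*

$$m_{\rm out}:=\mathsf E[w(1-\mathbf 1_{I^+})]\lesssim\theta^2/K,\qquad \|\mathsf E[w(1-\mathbf 1_{I^+})\xi\xi^\top]\|\lesssim\theta^2/K.$$

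**Proposition A.3.** *The plane $H$ computed at $p$, with direction space $\widehat T$, has these properties.*

- *(i) Each $y\in\mathcal M\cap B(p,5)$ satisfies $\operatorname{dist}(y,H)+\|P_{\widehat T}-P_{T_y}\|\lesssim\theta^2$.*
- *(ii) Each $v\in H\cap B(p,5)$ satisfies $\operatorname{dist}(v,\mathcal M)\lesssim\theta^2$.*

**Proposition A.4.** *Suppose the seed is within $\theta$ of $\mathcal M$. Then so is every listed point, and $\|q_i-p_i\|\le2\theta$. The final list has at most $2\cdot8^dK$ points and covers $\mathcal M$ at radius $1$. Inequality (4) holds with $O(\theta^2)$ as its last term.*

**Proof of Theorems 6.1 and 6.2.** By Lemma F.3, the true law is regular, and the empirical law is regular with probability at least $1-3/K$. The propositions hold for all admissible $p$ at once, so reusing the data causes no difficulty. For large $C_0$, they give all the accuracy claims.

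By (5), $1/\delta\le24K^2$. Each of the at most $K^2$ listed points therefore requires $K^{O(1)}D^{O(t)}$ iterations and generates $e^{O(d)}\le K^{O(1)}$ candidates.

Every statistic used is a moment $\mathsf E[w\xi^\alpha]$ with $|\alpha|\le2t$, and its integrand is bounded by $\bar G$. The proofs below tolerate an error $\delta/4$ in each $\mathsf E[wG']$ and an error $\delta/2$ in the maximization. They also tolerate an operator-norm error $\theta^2/K$ in the moment matrix of Phase II. By Lemma B.1, query tolerance $K^{-O(1)}D^{-O(t)}$ suffices. ∎

**Proof of Corollary 6.3.** In both cases $\sigma L\le\varepsilon\rho/\Lambda$, and each term of $\mathcal E$ is at most $\varepsilon\sigma/\Lambda$. Thus $\Lambda\mathcal E\le3\varepsilon\sigma\le\rho$. The bound on $t$ follows from $\tau/\rho_0\ge\max\{d,\sqrt{\tau/\sigma}\}$. ∎

## B Phase I Analysis

We use the following theorem of Diakonikolas et al. (2025). There is an absolute constant $C$ such that, for every noise law satisfying (1) and every integer $t\ge1$, the form

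$$(C\sigma^2t)^t\|v\|^{2t}-\mathbb E[\langle v,z\rangle^{2t}\mid y]$$

is a sum of squares in $v$. It is needed only in the polynomial setting.

**Lemma B.1.** *Each $Q\in\mathcal Q_t$ satisfies $0\le Q(\xi)\le\tau^{-t}\|\xi\|^{2t}$, and its coefficients have absolute sum at most $D^{2t}$. Moreover, $\mathsf E[\mathbf 1_{I^+}Q(\xi)]\lesssim\theta^2/K$.*

*Proof.* We may assume $t\ge2$. Both $\langle v,\xi\rangle^{2t}$ and $\|\xi\|^{2t}\|v\|^{2t}-\langle v,\xi\rangle^{2t}$ are sums of squares in $v$, which gives the first claim. Cauchy–Schwarz for $\mathcal L$ bounds its value on each monomial by $1$, which gives the second.

The binary form $4^t(r^{2t}+s^{2t})-(r+s)^{2t}$ is nonnegative, hence a sum of squares. On $I^+$ we have $\|y-p\|\le2$. Also $t\le2L$, so $C\sigma^2t\le1$. Therefore, on $I^+$,

$$\mathbb E[Q(\xi)\mid y]\le\tau^{-t}4^t(4^t+1)\le(32/\tau)^2\le\theta^2 .$$

Now apply (R2). ∎

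**Lemma B.2.** *Phase I stops within $\bar G^2/\delta^2$ updates. At termination,*

$$\mathsf E[wG']\le\mathsf E[wG]+\theta^2/K\quad\text{for every gauge }G'. \tag{8}$$

*Proof.* Let $F(G)=\frac12\mathsf E[\chi(1-G)_+^2]\in[0,\frac12]$. Gauges form a convex set and take values in $[0,\bar G]$ where $\chi=1$. Hence

$$F(G+\eta(G'-G))\le F(G)-\eta\,\mathsf E[w(G'-G)]+\eta^2\bar G^2/2.$$

Even with the errors allowed in Appendix A, an update occurs only if $\mathsf E[w(G'-G)]\ge\delta$. It then lowers $F$ by at least $\delta^2/(2\bar G^2)$. At termination, the true maximum of $\mathsf E[w(G'-G)]$ is at most $3\delta$. ∎

Define

$$Y=\mathsf E[w(1-\mathbf 1_{I^+})(y-o)(y-o)^\top],\qquad m_{\rm far}=\mathsf E[w\mathbf 1\{\|y-o\|\ge\tau\}].$$

**Lemma B.3.** $m_{\rm far}\le a\|Y\|+O(\theta^2)(m_{\rm out}+1/K)$.

*Proof.* In the quadratic setting, the definition of clearance gives $\|Y\|\ge\gamma^2m_{\rm far}\ge m_{\rm far}/a$.

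In the polynomial setting, fix a unit vector $v$. Apply (8) with $Q$ replaced by $\tau^{-t}\langle v,\xi\rangle^{2t}$ and with $A$ unchanged. Since $Q<1$ wherever $w>0$,

$$\mathsf E[w\langle v,\xi\rangle^{2t}]\le\tau^t(\mathsf Ew+1/K).$$

Lemma F.2 provides at most $d+\mathcal V$ unit vectors such that each $y$ with $\|y-o\|\ge\tau$ has $|\langle v,y-o\rangle|\ge\tau/(2\sqrt d)$ for one of them. For that $v$, either $|\langle v,z\rangle|>1$ or $|\langle v,\xi\rangle|\ge\tau^{3/4}$. Markov's inequality and (1) give

$$m_{\rm far}\le(d+\mathcal V)\Big[\tau^{-t/2}(\mathsf Ew+1/K)+2e^{-1/(2\sigma^2)}\Big].$$

The choice of $t$ ensures $(d+\mathcal V)\tau^{-t/2}\le1/\tau\le\theta^2$. Conclude using (5) and $\mathsf Ew\le m_{\rm out}+\mathsf P(I^+)$. ∎

**Proof of Proposition A.2.** For $X\succeq0$, let $\|X\|_{(d+1)}$ be the sum of its $d+1$ largest eigenvalues. This is the maximum of $\langle A,X\rangle$ over the matrices $A$ of Definition 5.1. Put

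$$\Phi(X)=\operatorname{tr}(P_TX)+\|P_NXP_N\|=\max_{v\in N,\ \|v\|=1}\langle P_T+vv^\top,X\rangle .$$

Then

$$\|X\|\le\Phi(X)\le\|X\|_{(d+1)}\le\operatorname{tr}(P_TX)+(d+1)\|P_NXP_N\|. \tag{9}$$

The middle inequality holds because $P_T+vv^\top$ is a projector of rank $d+1$. The outer two follow from $X=X^{1/2}P_TX^{1/2}+X^{1/2}P_NX^{1/2}$.

*Upper bound on the outside moment.* Split $S=\mathsf E[w\xi\xi^\top]$ as $S_{\rm in}+S_{\rm out}$, according to whether $I^+$ holds. Apply (8) with $Q$ unchanged. Using (9) and the fact that $\xi^\top A\xi<1$ wherever $w>0$, we obtain

$$\begin{aligned}\operatorname{tr}(P_TS_{\rm in})+\Phi(S_{\rm out})&\le\Phi(S)\le\langle A,S_{\rm in}\rangle+\langle A,S_{\rm out}\rangle+\theta^2/K\\&\le\operatorname{tr}(P_TS_{\rm in})+(d+1)\|P_NS_{\rm in}P_N\|+m_{\rm out}+\theta^2/K .\end{aligned}$$

On $I^+$, Fact F.1 gives $\|P_N(y-p)\|\le4\theta$. Thus $\|P_NS_{\rm in}P_N\|\lesssim\theta^2/K$, by (R2) and (7). Cancelling the tangential term leaves

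$$\Phi(S_{\rm out})\le m_{\rm out}+O(\theta^2/K). \tag{10}$$

*Lower bound on the outside moment.* If $r=\|y-o\|\in(1+2a,\tau)$, then

$$\|u\|^2\ge r^2-\frac{r^4}{4\tau^2}\ge1+3a,$$

because the middle expression increases with $r$ on this interval. Hence $m_{\rm out}-m_{\rm far}\le\Phi(Y)/(1+3a)$. For $a\le\frac14$ we have $(1+3a)^{-1}+a\le1-a/2$. Lemma B.3 and (9) now give

$$m_{\rm out}\le(1-a/2)\Phi(Y)+O(\theta^2)(m_{\rm out}+1/K). \tag{11}$$

*Comparison.* The map $\zeta\mapsto\Phi(\mathsf E[w(1-\mathbf 1_{I^+})\zeta\zeta^\top])^{1/2}$ is a seminorm on random vectors, being a maximum of $L^2$ seminorms. Apply it to $y-o=\xi+(p-o)-z$. By (R1) and (10),

$$\sqrt{\Phi(Y)}\le\sqrt{m_{\rm out}}+O(\theta)\sqrt{m_{\rm out}+1/K}.$$

Substitution into (11) yields

$$\sqrt{m_{\rm out}}\le(1-a/4)\sqrt{m_{\rm out}}+O(\theta)\sqrt{m_{\rm out}+1/K}.$$

For large $C_0$, this forces $m_{\rm out}\lesssim\theta^2/K$. Then (9) and (10) give $\|S_{\rm out}\|\lesssim\theta^2/K$. ∎

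## C Phase II Analysis

**Proof of Proposition A.3.** On $I^+$, write $x-o=u+g+z$, where $g=P_N(y-o)$ has norm at most $2\theta^2$.

*The window depends only weakly on the noise.* Put $w_0=(1-u^\top Au)_+$. The function $v\mapsto(1-\|v\|^2)_+$ is $2$-Lipschitz. Therefore, on $I^+$,

$$|w-w_0|\le(1-\chi)+\min\{1,Q(\xi)\}+8\theta+2\|A^{1/2}z\|.$$

On the same event, $1-\chi\le\|z\|^2/(4D)$. Lemma B.1, (R2), (7) and $\operatorname{tr}A\le d+1$ give

$$\mathsf E[\mathbf 1_{I^+}(w-w_0)^2]\lesssim\theta^2/K. \tag{12}$$

By Cauchy–Schwarz and (7), $\|\mathsf E[\mathbf 1_{I^+}(w-w_0)z\psi^\top]\|\lesssim\theta^2/K$. Adding (R3), we get

$$\|\mathsf E[\mathbf 1_{I^+}wz\psi^\top]\|\lesssim\theta^2/K. \tag{13}$$

*Comparison with flat, clean data.* Define the following matrices on $\mathbb R\oplus\mathbb R^D$:

$$W=\mathsf E[w\,(1,x-o)(1,x-o)^\top],\qquad W_0=\mathsf E[w\mathbf 1_{I^+}\psi\psi^\top].$$

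Then $\|W-W_0\|\lesssim\theta^2/K$. Indeed, Proposition A.2 bounds the contribution from outside $I^+$. Inside $I^+$, (13) bounds the cross terms between $z$ and $\psi$, and (7) bounds the term quadratic in $z$. Every remaining term contains the factor $g$. The SQ errors allowed in Appendix A preserve this estimate, since changing the origin from $p$ to $o$ is a linear map of norm at most $2$.

On $I^-$ we have $w_0\ge2a$. By (12), $\mathsf E[\mathbf 1_{I^+}|w-w_0|]\lesssim\theta/K$. Condition (R2) therefore shows that every eigenvalue of $KW_0$ on $\mathbb R\oplus T$ is both $\gtrsim1$ and $\lesssim1$.

*PCA.* If $W$ has blocks $m\in\mathbb R$, $b\in\mathbb R^D$ and $X\in\mathbb R^{D\times D}$, the weighted mean is $o+b/m$. The weighted covariance is proportional to the Schur complement $X-bb^\top/m$.

For $W_0$, the mean lies in $(o+T)\cap B(o,2)$. Its Schur complement vanishes on $N$ and has eigenvalues $\gtrsim1/K$ on $T$. Passing to $W$ changes the mean by $O(\theta^2)$ and the Schur complement by $O(\theta^2/K)$. The Davis–Kahan theorem gives $\|P_{\widehat T}-P_T\|\lesssim\theta^2$.

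Consequently, $\|P_Hv-P_{o+T}v\|\lesssim\theta^2$ throughout $B(o,10)$. By Fact F.1, in this region $\mathcal M$ is a graph over $o+T$ with height and slope $O(1/\tau)=O(\theta^2)$. Both claims follow. ∎

## D Phase III Analysis

**Proof of Proposition A.4.** *Stability.* Suppose that $p_i$ is within $\theta$ of $\mathcal M$. Proposition A.3(i) gives $\|q_i-p_i\|\le2\theta$. By part (ii), each candidate generated at $p_i$ is within $O(\theta^2)\le\theta$ of $\mathcal M$. The first claim follows by induction.

The listed points are $\frac12$-separated, so their nearest points on $\mathcal M$ are $\frac14$-separated. By (6), there are at most $2\cdot8^dK\le K^2$ of them.

*Coverage.* Suppose that $y\in\mathcal M$ is within $1$ of some $p_i$. Then $P_{H_i}y$ is within $1$ of $q_i$ and within $O(\theta^2)$ of $y$. Some candidate is within $\frac18$ of $P_{H_i}y$, and some listed point is within $\frac12$ of that candidate. Hence $y$ is within $\frac34$ of the final list.

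The set of points of $\mathcal M$ within distance $1$ of the list is therefore open, closed and nonempty. By connectedness, it is all of $\mathcal M$.

*Risk.* Fix $y$, and choose $p_j$ with $\|p_j-y\|\le1$. If $r=\|p_i-y\|>3$ and $x$ is at least as close to $p_i$ as to $p_j$, then

$$\Big\langle z,\frac{p_i-p_j}{\|p_i-p_j\|}\Big\rangle\ge\frac{r^2-1}{2(r+1)}\ge1.$$

So the selected point is within $3$ of $y$, except with probability $K^{2-\Lambda/2}$. For the selected index $i$,

$$f(x)-y=P_{T_y}z+(P_{\widehat T_i}-P_{T_y})z+(P_{H_i}y-y). \tag{14}$$

Consider any $K^2$ fixed matrices $X_i$ of rank at most $2d$ and norm at most $1$. A net argument and (1) bound the $L^4$ norm of $\max_i\|X_iz\|$ by $C\sigma\sqrt{d+L}\le1$.

On the event $\|p_i-y\|\le3$, Proposition A.3 therefore bounds the $L^2$ norm of the last two terms of (14) by $O(\theta^2)$. Without restriction, their $L^4$ norm is at most $4K^2$. By Hölder's inequality, the exceptional event contributes at most $4K^2K^{(2-\Lambda/2)/4}\le\theta^2$. Minkowski's inequality completes the proof. ∎

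## E Lower Bound Analysis

Let $h_\alpha$ be the orthonormal Hermite polynomials for the standard Gaussian on $\mathbb R^k$. For $\|v\|^2\le4k$, Mehler's formula gives

$$\sum_\alpha r^{|\alpha|}h_\alpha(v)^2=(1-r^2)^{-k/2}e^{r\|v\|^2/(1+r)}\le\begin{cases}2e^4,&r=1/k,\\ e^{2k},&r=1/2.\end{cases} \tag{15}$$

Set $J=k^{10t}$. For vectors $g_j\in\mathbb R^k$ indexed by $\mathbb Z/J\mathbb Z$, write $b_j(\phi)=g_j\cos\phi+g_{j+1}\sin\phi$.

**Lemma E.1.** *There are vectors $g_j$ with $|\langle g_i,g_j\rangle-\mathbf 1\{i=j\}|\le k^{-1/4}$ and the following property. There are probability weights $\pi_j(\phi)\in[\frac1{2J},\frac3{2J}]$, continuous in $\phi$, such that*

$$\sum_j\pi_j(\phi)\,h_\alpha\big(\sqrt k\,b_j(\phi)\big)=0\qquad\text{for all }\phi\text{ and }1\le|\alpha|\le t.$$

*Such weights also exist after $g_0$ is replaced by $0$.*

*Proof.* Draw the $g_j$ independently from $\mathcal N(0,\mathrm{Id}/k)$. The inner product bounds fail with probability at most $2J^2e^{-c\sqrt k}=o(1)$. When they hold, $\|b_j(\phi)\|\le2$.

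Let $h$ be the vector of the $m\le k^{2t}$ Hermite polynomials of degree at most $t$. Put

$$\Xi(\phi)=\frac1J\sum_jh(\sqrt k\,b_j)h(\sqrt k\,b_j)^\top .$$

For fixed $\phi$, each summand has mean $\mathrm{Id}$, and nonadjacent summands are independent. Gaussian hypercontractivity gives $\mathbb E\|h\|^4\le9^tm^2$. Hence $\mathbb E\|\Xi(\phi)-\mathrm{Id}\|_F^2\le3\cdot9^tm^2/J$.

Each entry of $\Xi-\mathrm{Id}$ is a trigonometric polynomial of degree at most $2t$. Its squared supremum is thus at most $4t+1$ times its mean square. It follows that $\mathbb E\sup_\phi\|\Xi-\mathrm{Id}\|_F^2\le k^{-5t}$. We can therefore fix the $g_j$ so that also $\sup_\phi\|\Xi-\mathrm{Id}\|\le k^{-t}$.

By (15), $\|h(\sqrt k\,b_j)\|^2\le2e^4k^t$. Replacing $g_0$ by $0$ alters only two summands, so $\|\Xi-\mathrm{Id}\|\le2k^{-t}$ in either case. Let $e_0$ be the coordinate vector of the constant polynomial, and define

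$$\pi_j=J^{-1}\langle h(\sqrt k\,b_j),\Xi^{-1}e_0\rangle .$$

Then $\sum_j\pi_jh(\sqrt k\,b_j)=e_0$ and $|J\pi_j-1|\le Ck^{-t/2}\le\frac12$. ∎

**Proof of Theorem 6.4.** *Construction.* Fix a smooth map $\phi:[0,1]\to[0,\pi/2]$ that equals $0$ near $0$ and $\pi/2$ near $1$. Let $D'=D-2$, and let $U\in\mathbb R^{D'\times k}$ have orthonormal columns. Define a closed curve on $\mathbb R/J\mathbb Z$ by

$$\Gamma(j+s)=\big(\cos2\pi s,\ \sin2\pi s,\ Ub_j(\phi(s))\big),\qquad0\le s<1.$$

Draw the phase $s$ uniformly, then the strand $j$ with probability $\pi_j(\phi(s))$. Add independent Gaussian noise with covariance $\sigma^2\mathrm{Id}-k^{-1}(0\oplus UU^\top)$. The three families are indexed by $U$.

- Family (a) is this construction.
- Family (b) uses $g_0=0$. The seed is $\Gamma(0)=(1,0,0)$, with tangent direction $(0,1,0)$.
- Family (c) adds to (a) the circle of radius $\sqrt2$ in the first two coordinates. The circle has mass $1/J$, carries isotropic noise of variance $\sigma^2$, and contains the seed.

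In every case, the seed information and scalar parameters do not depend on $U$.

*Geometry.* Consider two distinct strands at the same phase. Their difference is a combination of at most four of the $g_j$. For adjacent strands the coefficients are $(\cos\phi,\ \sin\phi-\cos\phi,\ -\sin\phi)$. Even after one coefficient is deleted, their squares sum to at least $1/3$. For nonadjacent strands the corresponding sum is at least $1$. Near-orthonormality shows that the strands are at distance at least $\frac12$.

The speed of $\Gamma$ lies in $[2\pi,C]$, and $\|\Gamma''\|\le C$. Write $r'=r+j+s$ with $j$ an integer and $|s|\le\frac12$. Then $\|\Gamma(r')-\Gamma(r)\|$ is at least $4|s|$. If $j\not\equiv0$, it is also at least $\frac12-C|s|$.

Thus each chord has length at least $c\min\{1,|r-r'|\}$, where $|r-r'|$ is circular distance. By Taylor's theorem and boundedness, its component normal to the tangent is at most $C\min\{1,|r-r'|\}^2$. Federer's criterion gives reach at least an absolute constant $\tau$. Taking $\tau\le\frac15$ also covers (c), whose components are at distance at least $\sqrt2-1$. The bounds on $\beta$, the length and $\mathcal V$ follow from the bounds on the speed and the weights.

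In (a) and (c), all signals satisfy $|\|y\|^2-2|\le2k^{-1/4}$. If $\|y-o\|\ge\tau$, then $\langle o-y,o\rangle\ge\tau^2/2-2k^{-1/4}\ge\tau^2/4$. Hence $\gamma\ge\tau^2/8$. In (b), the curve spans at most $k+2$ dimensions, so $\gamma\ge\tau/\sqrt{k+2}\ge c\sigma$.

*Queries.* Let $U$ be uniformly random. Let $P_U$ be the law of $x$ in (a) or (b). Let $P_0$ be the uniform law on the unit circle in the first two coordinates, convolved with $\mathcal N(0,\sigma^2\mathrm{Id})$.

Condition on the phase. Under both laws, the first two coordinates have the same distribution and are independent of the rest. Divide the remaining coordinates by $\sigma$, and call the result $\zeta$. It is standard Gaussian under $P_0$. By Mehler's formula, its likelihood ratio under $P_U$ is

$$\ell_U(\zeta)=1+\sum_{|\alpha|>t}2^{-|\alpha|/2}\,\widehat h_\alpha\,h_\alpha(U^\top\zeta),\qquad \widehat h_\alpha=\sum_j\pi_jh_\alpha(\sqrt k\,b_j).$$

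Let $U'$ be an independent copy of $U$, and put $\lambda=\|U^\top U'\|$. Hermite components of degree $i$ in $U^\top\zeta$ and $U'^\top\zeta$ have correlation at most $\lambda^i$ in absolute value. Components of different degrees are orthogonal. Therefore, in Gaussian $L^2$,

$$|\langle\ell_U-1,\ell_{U'}-1\rangle|\le\sum_{|\alpha|>t}(\lambda/2)^{|\alpha|}\,\widehat h_\alpha^{\,2}.$$

By Jensen's inequality and (15), the right side is always at most $e^{2k}$. When $k\lambda\le1$, it is at most $2e^4(k\lambda)^{t+1}$.

Spherical concentration for the $k^2$ entries of $U^\top U'$, together with $k\le D'^{1/8}$, gives

$$\mathbb P(\lambda>D'^{-1/4})\le2k^2\exp(-D'^{1/4}/2).$$

For large $k$, these estimates yield $\mathbb E|\langle\ell_U-1,\ell_{U'}-1\rangle|\le D'^{-t/8}$.

For a function $|\varphi|\le1$, let $s_U$ be the sign of $\langle\varphi,\ell_U-1\rangle$. Cauchy–Schwarz gives

$$\mathbb E_U|\langle\varphi,\ell_U-1\rangle|\le\big\|\mathbb E_U[s_U(\ell_U-1)]\big\|_{L^2}\le D'^{-t/16}\le D^{-t/20}.$$

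Averaging over the phase and the first two coordinates shows that $\mathbb E_U|P_U\varphi-P_0\varphi|\le D^{-t/20}$ for every query $\varphi$. For (c), add the extra circle to both laws, which only decreases their difference.

Fix the learner's randomness and run it with the exact answers of $P_0$. Its queries and its output $f$ then do not depend on $U$. By Markov's inequality and a union bound, all these answers are valid for $P_U$ with probability at least $0.99$. Let the oracle give the $P_0$ answer whenever it is valid.

*Risk.* Fix $f$. Draw $U$ and a test pair, and let $y',x'$ be the last $D'$ coordinates of $y,x$. With probability $1-o(1)$ as $k\to\infty$, we have

$$\|y'\|\ge0.9,\qquad |\langle y',x'\rangle|\le5,\qquad \|x'\|\ge\sqrt{D'/k}.$$

In that case, the component of $y'$ orthogonal to $x'$ has norm at least $\frac12$. Given that norm and $x$, rotational invariance makes its direction uniform in a space of dimension $D'-1$. Hence $\mathbb P(\|f(x)-y\|\le\frac14)=o(1)$.

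By Markov's inequality, $f$ has risk at least $1/32$ for a $1-o(1)$ fraction of the frames $U$. Combine this with the validity of the answers, and average over the learner's randomness to fix $U$. ∎

**Proof of Proposition 6.5.** Let $\mathbb S\subset\mathbb R^{d+1}$ be a sphere of radius $R$, and put $D'=D-d-1$. Set $h=A_d\sigma$ and $r=C\sqrt{h\tau}$, with $A_d$ and $C$ large. Choose a maximal $3r$-separated set of centers on $\mathbb S$. Its size $J$ is of order $(R/r)^d$.

Let $b_j$ be rescaled copies of a fixed smooth bump with values in $[0,1]$. Each equals $1$ within $r/2$ of its center and vanishes beyond distance $r$. For sign vectors $e_j\in\{\pm1\}^{D'}$, let $\mathcal M$ be the graph over $\mathbb S$ of

$$g(s)=\frac h{\sqrt{D'}}\sum_jb_j(s)e_j,$$

and sample $s$ uniformly. For small $\sigma/\tau$, we have $r\le\tau$, $\|\nabla g\|\le1/(2d)$ and $\|\nabla^2g\|\le1/(2\tau)$.

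The distance of a chord from the tangent space is at most $\|s-s'\|^2(1/R+1/(4\tau))$. Thus the reach is at least $\tau$. The slope bound gives $\beta\le2$. Taking a trace over the first $d+1$ coordinates gives $\gamma\ge\tau/(2\sqrt{d+1})$. The volume does not depend on the signs, and a point outside all bumps is a common seed.

Draw the signs uniformly, and reveal $s$ for every training and test point. The test point has some $b_j(s)=1$ with probability at least $c_d'>0$, where $c_d'$ does not depend on $A_d$. Given this event, the expected number of observations in that bump is at most $1+n/J$. For small $c_d$, this is at most $D'/(2A_d^2)$.

With probability at least $\frac12$, each sign in $e_j$ is therefore observed in Gaussian noise with total signal-to-noise ratio at most $1$. Its minimum mean squared error is then at least an absolute constant $c$. The Bayes risk is at least $\frac12c\,c_d'A_d^2\sigma^2$, which exceeds $2d\sigma^2$ for large $A_d$. ∎

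## F Supporting Results

**Fact F.1.** A closed submanifold has reach at least $\tau$ if and only if

$$\|P_{T_o^\perp}(y-o)\|\le\frac{\|y-o\|^2}{2\tau}$$

for all its points $y,o$ (Federer, 1959, Theorem 4.18). In that case, there is a map $g$ from the ball of radius $\tau/8$ in $T_o$ to $T_o^\perp$ with $\|g(u)\|\le\|u\|^2/\tau$ and $\|\nabla g(u)\|\le C\|u\|/\tau$. Its graph lies in $\mathcal M-o$ and contains $(\mathcal M-o)\cap B(0,\tau/8)$ (Fefferman et al., 2023, Lemma 3.4).

**Lemma F.2.** *For each $o\in\mathcal M$, there are at most $d+\mathcal V$ unit vectors such that each $y\in\mathcal M$ with $\|y-o\|\ge\tau$ has $|\langle v,y-o\rangle|\ge\tau/(2\sqrt d)$ for one of them. Moreover, (3) holds.*

*Proof.* Start with an orthonormal basis of $T_o$. Next consider each ball of the cover defining $\mathcal V$ that contains a point $y_1$ with $\|y_1-o\|\ge\tau$. For one such $y_1$ per ball, add the unit vector $v$ along $y_1-o$. Every $y$ in that ball has $\langle v,y-o\rangle\ge\tau/2$. Every remaining distant point has $\|P_{T_o}(y-o)\|>\tau/2$. This proves the first claim.

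In both cases $\sum_v\langle v,y-o\rangle^2\ge\tau^2/4$. Integrating gives $(d+\mathcal V)\gamma^2\ge\tau^2/4$. Taking a trace gives $D\gamma^2\ge\tau^2$. Finally, the inward unit normal $v$ of an exposing ball at $o$ satisfies $\langle v,y-o\rangle\ge\|y-o\|^2/(2R)$, so $\gamma\ge\tau^2/(2R)$. ∎

**Lemma F.3.** *The true law is regular. If $n\ge\Lambda K(D+L)$, the empirical law is regular with probability at least $1-3/K$.*

*Proof. The true law.* For a unit vector $v$, (1) gives

$$\mathbb E[h\langle v,z\rangle^2]\le2\sigma^2L\,\mathbb Eh+\mathbb E(\langle v,z\rangle^2-2\sigma^2L)_+\le2\sigma^2L\,\mathbb Eh+4\sigma^2/K,$$

which proves (R1). The volume bounds give $\mathbb P(I^+)\le4\beta/K$. The set $I^-$ contains the graph over the tangent ball of radius $r=1-3a$, and $r^d\ge\frac14$. Hence

$$\mathbb E[\mathbf 1_{I^-}\psi\psi^\top]\succeq\frac{r^d}{\beta K}\operatorname{diag}\Big(1,\frac{r^2}{d+2}\mathrm{Id}_T\Big),$$

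which proves (R2). The expectation in (R3) vanishes because $\mathbb E[z\mid y]=0$.

*The empirical law, (R1).* Fix a set $\mathcal S$ of $m$ indices. For unit vectors $b\in\mathbb R^m$ and $v\in\mathbb R^D$, the sum $\sum_{i\in\mathcal S}b_i\langle v,z_i\rangle$ is $\sigma$-subgaussian. Taking nets of both spheres gives

$$\Big\|\sum_{i\in\mathcal S}z_iz_i^\top\Big\|\le C\sigma^2(D+m+s)$$

with probability at least $1-e^{-s}$. With $s=m\log(en/m)+m+L$, this holds for all $\mathcal S$ simultaneously, except with probability $1/K$.

Given $h$, set $m=\min\{n,\lceil n(\mathsf Eh+1/K)\rceil\}$, so that $m\ge n/K\ge D+L$. The sum $\sum_ih_i\langle v,z_i\rangle^2$ is at most the sum of the $m$ largest values of $\langle v,z_i\rangle^2$. It is therefore at most $C\sigma^2Lm$, which proves (R1).

*The empirical law, (R2).* We have $\|\psi\|^2\le2$ on $I^-$, and $n\ge\Lambda KL$. The scalar and matrix Chernoff inequalities (Tropp, 2012) preserve the bounds for the true law up to a factor of $2$. The failure probability is at most $K^{-4}$ for each $o\in\mathcal O$.

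*The empirical law, (R3).* Condition on clean signals satisfying (R2). Fix $o$, $A_0$, and unit vectors $v\in\mathbb R^D$ and $b\in\mathbb R\oplus T$. The corresponding bilinear form of the matrix in (R3) is centered and subgaussian, with parameter $O(\sigma/\sqrt{nK})$.

Take $\frac14$-nets for $v$ and $b$. Take a $\tau^{-1}$-net in operator norm for $A_0$, with at most $(3\tau)^{d^2}\le K^{2d}$ elements. Including the choice of $o$, the logarithm of the number of cases is at most $C(D+dL)$. Except with probability $1/K$, all the resulting matrices have norm

$$\lesssim\sigma\sqrt{\frac{D+L}{nK}}\le\frac{\theta^2}K .$$

Moving from the net to an arbitrary $A_0$ changes the weight on $I^+$ by at most $3/\tau\le3\theta^2$. By (R2), (7) and Cauchy–Schwarz, this changes the matrix by $O(\theta^3/K)$. ∎
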